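# Extrapolated subsampling when the convergence rate has unknown form: the optimal coverage error

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Analytic continuation; confidence regions; coverage error; extrapolation; strong mixing; subsampling.

*MSC 2020:* Primary 62G15; secondary 62G09, 62M10.

**Abstract:** Bertail & Politis (2001) improved subsampling by extrapolating over subsample sizes, and left open the case where the sampling distribution approaches its limit at a rate of unknown functional form. Here the distribution at sample size $m$ is assumed to be, up to a remainder of order $m^{-a}$, an unknown function of $\log m$ that is analytic and of polynomial growth in a sector of half-angle $\omega$. Logarithmically slow convergence is allowed. For general roots, and mixing coefficients that decay faster than any power, randomized confidence regions are constructed with coverage error $O(n^{-\gamma})$ for any given $\gamma$ below an exponent $\beta(\omega,a)>0$. They remain asymptotically valid when analyticity fails. Among regions that agree to first order with the ideal one, no larger exponent is possible in the worst case, even for i.i.d. data. For the half-plane, $\beta=(a+\frac12)\sin\{\pi/(4a+2)\}-\frac12$. For large $a$, the exponent exceeds $1/2$ if and only if $\omega>\pi$.

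## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are consecutive observations of a strictly stationary sequence with law $P$. Write $\alpha(k)$ for the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $\{X_t,t\le0\}$ and $B$ determined by $\{X_t,t\ge k\}$. We assume throughout that $\alpha(k)\to0$.

Inference on a parameter $\theta$ is based on a real-valued root $R_m(\theta)$ computed from $m$ consecutive observations, typically $R_m(\theta)=\tau_mS_m^{-1}(T_m-\theta)$. Let $K_m$ be its distribution function at the true $\theta$, and fix a level $p\in(0,1)$. The basic requirement of subsampling (Politis & Romano 1994) is a limit law, which we take in the form

$$K_m\to K\text{ weakly},\qquad K\text{ is continuous at }c_p,\qquad K(x)<p<K(y)\ \text{ for }x<c_p<y. \tag{1}$$

Recomputing the root on blocks of length $b$ estimates $K_b$ and not $K_n$. Bickel & Yahav (1988) proposed Richardson extrapolation as a way to bridge such a gap. The idea was developed by Booth & Hall (1993), Bertail (1997), Bickel, Götze & van Zwet (1997), and Bertail & Politis (2001). These methods need the rate $f_1$ in an expansion $K_m=K+p_1/f_1(m)+\cdots$. In their Section 2.4, Bertail & Politis estimate $f_1$ when it is a power with unknown exponent, and they raise the question of an unknown functional form.

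That question matters most in nonregular problems, which are the reason for using subsampling. Extremes and heavy-tailed sums often converge at rates such as $1/\log m$; see Hall (1979) for a classical case. Then $K_b-K_n$ is of logarithmic order for every $b\le n/2$, and removing finitely many terms of an expansion generally leaves a logarithmic error. Bertail, Politis & Romano (1999) and Dong, Otsu & Taylor (2024) deal with an unknown norming $\tau_n$, which is a first-order issue. Coverage has been improved by iteration in nonregular smooth function models (Cheung, Lee & Young 2005) and by fixed-$b$ calibration (Shao & Politis 2013). We know of no general method with polynomially small coverage error when the convergence is logarithmic.

In this paper we construct such a method and determine the best exponent. The parametric form of the expansion is replaced by a qualitative assumption: apart from a remainder of order $m^{-a}$, $K_m(x)$ is analytic in $\log m$, with polynomial growth, in a sector of half-angle $\omega$. The case $\omega=\pi/2$ covers all finite sums of terms $m^{-r}(\log m)^d(\log\log m)^{d'}$ with unknown exponents and $r\ge0$, as well as continuous mixtures of powers. For this case the optimal exponent is

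$$\beta(\pi/2,a)=\Big(a+\frac12\Big)\sin\frac{\pi}{4a+2}-\frac12 .$$

It equals $1/4$ at $a=1$ and increases to $(\pi-2)/4$. Wider sectors give larger exponents. For the mean of a moving average with Student $t_2$ innovations, the normal limit is approached at rate $\log\log n/\log n$, and we obtain coverage error $O(n^{-1+\varepsilon})$.

Section 2 defines the exponent and constructs an extrapolation that is noisy but has very small bias. Section 3 shows, for strong mixing data, how to calibrate a region so that only the bias affects its coverage. Section 4 gives the matching lower bound for i.i.d. data. Propositions 3 and 4, in these two sections, are the main results. Section 5 treats two examples, and the Appendix contains an approximation lemma.

Several of the tools are borrowed. Harmonic measure and related quantities are known to govern stable analytic continuation; see Demanet & Townsend (2019) and Brown & Grabovsky (2024), and Jana, Polyanskiy & Wu (2020) for complex analysis in statistical extrapolation. Our weights come from the Blaschke product formula of optimal recovery (Osipenko 1976), and our block sizes are weighted Fekete points (Saff & Totik 1997). The calibration is a constant-step Robbins & Monro (1951) recursion, of the kind Gibbs & Candès (2021) use for prediction sets.

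## 2. EXTRAPOLATION WITH A RATE OF UNKNOWN FORM

### 2.1. The assumption.

Write $L=\log n$. For $\omega>0$ let $S_\omega=\{t:|t|>0,\ |\arg t|<\omega\}$, taken on the Riemann surface of the logarithm when $\omega>\pi$. Put $\Omega_n=\{t\in S_\omega:|t|>\sqrt L\}$ and $\nu=2\omega/\pi$. Let $0<a<\infty$.

**Assumption A$(\omega,a)$.** There are a bounded open interval $I$, points $x_-<x_+$ in $I$, and constants $C,k$ with the following properties.

(i) For $m\ge C$, we have $K_m(x_-)\le p-1/C$ and $K_m(x_+)\ge p+1/C$.

(ii) For each $n\ge C$ and $x\in I$, there is a holomorphic function $h=h_{x,n}$ on $\Omega_n$ such that $|h(t)|\le C|t|^k$ and

$$|K_m(x)-h(\log m)|\le C(\log m)^km^{-a}\qquad\text{whenever }\sqrt L<\log m\le L .$$

The assumption weakens as $\omega$ or $a$ decreases, so the statistician needs only lower bounds for these two numbers. No smoothness in $x$ is required. Powers of $L$ can be absorbed into $k$, since $L\le|t|^2$ on $\Omega_n$.

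With $t=\log m$, the terms mentioned in the Introduction become $e^{-rt}t^d(\log t)^{d'}$. They have polynomial growth on $\Omega_n$ when $\omega=\pi/2$, and for every $\omega$ when $r=0$.

### 2.2. The exponent.

For $\gamma>0$ and $s>0$, put

$$\psi_\gamma(s)=\min\{as,\ \gamma+(1-s)/2\}.$$

The two branches meet at $s_*=(2\gamma+1)/(2a+1)$. At block size $b=n^s$, the quantity $n^{-\psi_\gamma(s)}$ is the larger of the remainder $b^{-a}$ and $n^{-\gamma}$ times the sampling error $(b/n)^{1/2}$.

Call $\gamma$ *subcritical* if there is a $\delta\in(0,1/2)$ such that every nonnegative superharmonic function $v$ on $S_\omega$ satisfies

$$v\ge\psi_\gamma\ \text{ on }[\delta,1-\delta]\quad\Longrightarrow\quad v(1)\ge\gamma+\delta. \tag{2}$$

Define $\beta=\beta(\omega,a)$ as the supremum of the subcritical values. Adding a constant to $v$ shows that every positive number below a subcritical one is subcritical. Taking $v\equiv a$ shows that $\gamma+\delta\le a$ in (2), so $\beta\le a$.

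**Proposition 1.** *Let*

$$Z(\omega)=\int_0^1(1-s^{\pi/\omega})^{-1/2}ds=\frac{\sqrt\pi\,\Gamma(1+\omega/\pi)}{\Gamma(1/2+\omega/\pi)},$$

*and let $Q$ be the quantile of order $1/(2a+1)$ of the density $Z(\omega)^{-1}(1-s^{\pi/\omega})^{-1/2}$ on $(0,1)$. Then*

$$0<\Big(a+\frac12\Big)Q-\frac12\ \le\ \beta(\omega,a)\ \le\ \frac{Z(\omega)-1}{2}. \tag{3}$$

*For $\omega=\pi/2$, we have $Q=\sin\{\pi/(4a+2)\}$ and the lower bound is the exact value of $\beta$. Moreover,*

$$\lim_{a\to\infty}\beta(\omega,a)=\frac{Z(\omega)-1}2,\qquad \lim_{\omega\to\infty}\beta(\omega,a)=a .$$

*Proof.* The change of variable $s=z^\nu$ identifies $S_\omega$ with the right half-plane.

*Lower bound.* The density in the statement is increasing, so $Q>1/(2a+1)$, which is the first inequality in (3). Take $0<\gamma<(a+\frac12)Q-\frac12$, so that $s_*<Q$. Put $\Psi(y)=\psi_\gamma(y^\nu)$. Since $\psi_\gamma'$ equals $a$ below $s_*$ and $-1/2$ above it, the inequality $s_*<Q$ is equivalent to

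$$J=\int_0^1\Psi'(y)(1-y^2)^{-1/2}dy<0 .$$

Slit the half-plane along $(0,z_0]$, where $z_0<1$, and put $r=(1-z_0^2)^{1/2}$. The map $z\mapsto(z^2-z_0^2)^{1/2}$ sends the slit domain onto the half-plane and the point $1$ to $r$. Hence the harmonic measure of $[y,z_0]$ at $1$ is

$$(2/\pi)\arctan\{(z_0^2-y^2)^{1/2}/r\}. \tag{4}$$

Because $\Psi(0)=0$, the integral of $\Psi$ over the slit against harmonic measure equals

$$\Psi(z_0)-\frac2\pi\int_0^{z_0}\arctan\frac{r}{(z_0^2-y^2)^{1/2}}\,\Psi'(y)\,dy=\Psi(z_0)-\frac{2r}\pi\{J+o(1)\}$$

as $z_0\uparrow1$. The last step is dominated convergence after rescaling $y$ by $z_0$. Near $1$ we have $\Psi(z_0)\ge\gamma$, so we may fix $z_0$ for which the integral exceeds $\gamma$. Discarding the part of the slit where $s<\delta$ changes it by at most $a\delta$. The minimum principle now gives (2) for small $\delta$.

*Upper bound.* Let $H$ be the harmonic measure of the slit $(0,1]$, extended by $1$ on the slit. It is superharmonic, and (4) with a rescaling gives $H(x)=(2/\pi)\arcsin(1/x)$ for $x\ge1$. Thus

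$$v(z)=\frac{Z(\omega)}2\int_0^1H(z/y)\,\nu y^{\nu-1}dy$$

is nonnegative and superharmonic. For $0<z\le1$, integration by parts shows that the integral is

$$1-z^\nu\,\frac2\pi\int_0^1y^\nu(1-y^2)^{-1/2}dy=1-\frac{s}{Z(\omega)} .$$

So $v=\gamma+(1-s)/2$ on $(0,1]$ with $\gamma=\{Z(\omega)-1\}/2$. This $\gamma$ is therefore not subcritical.

*The half-plane.* Let $\varphi=\pi/(4a+2)$ and $\gamma=(a+\frac12)\sin\varphi-\frac12$, so that $s_*=\sin\varphi$. Using principal branches, define on $\mathbb C\setminus[-1,1]$

$$D(z)=-\frac12+\frac{2a+1}{\pi}\arctan\big\{(1-z^{-2})^{1/2}\tan\varphi\big\}.$$

This function is even and $O(z^{-2})$ at infinity. Its primitive vanishing at infinity is single-valued, odd, and real on $(1,\infty)$. The real part $v$ of that primitive is symmetric about the real axis and vanishes on the imaginary axis. It extends continuously to the slit, because $D$ has only logarithmic singularities.

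On the upper side of $(0,1)$, the argument of the arctangent is $iy$ with $y=x^{-1}(1-x^2)^{1/2}\tan\varphi$, and $y>1$ exactly when $x<s_*$. Hence $\operatorname{Re}D=a$ on $(0,s_*)$, $\operatorname{Re}D=-1/2$ on $(s_*,1)$, and $\operatorname{Im}D\ge0$. It follows that $v=\psi_\gamma$ on $(0,1]$, and that the derivative of $v$ in either direction normal to the slit is nonpositive. So $v$ is superharmonic, and it is nonnegative by the minimum principle. Since $v(1)=\gamma$, we get $\beta\le\gamma$.

*The limits.* As $a\to\infty$, we have $(2a+1)Q\to Z(\omega)$, and the two bounds in (3) merge. Finally let $\gamma<a$, and choose a closed segment in $(s_*,1)$; on it, $\min\psi_\gamma>\gamma$. In the variable $\log s$ the sector is a strip that exhausts the plane as $\omega\to\infty$. Planar Brownian motion hits any segment almost surely, so the harmonic measure of our segment at $1$ tends to one. Thus $\gamma$ is subcritical for large $\omega$. ∎

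**Remark 1.** The function $Z$ is strictly increasing. For $\omega=\pi/2,\ \pi,\ 2\pi$, the limit $\{Z(\omega)-1\}/2$ equals $(\pi-2)/4,\ 1/2,\ 5/6$. In particular, $\beta>1/2$ for large $a$ if and only if $\omega>\pi$.

### 2.3. Block sizes and weights.

Fix $\gamma\in(0,\beta)$ and a target size $N$ with $n/2\le N\le n$. The function

$$\sigma(t)=(t/\sqrt L)^{1/\nu}-(t/\sqrt L)^{-1/\nu}$$

maps $\Omega_n$ conformally onto the right half-plane. Write $\sigma_b=\sigma(\log b)$ and

$$\rho(b,b')=\frac{|\sigma_b-\sigma_{b'}|}{\sigma_b+\sigma_{b'}},\qquad e(b)=b^{-a}+n^{-\gamma}(b/n)^{1/2}.$$

Let $\mathcal B$ be the set of integers $b$ with $2\sqrt L\le\log b\le L-\sqrt L$. Choose $\mathcal D\subset\mathcal B$ so that

$$\prod_{b<b'\text{ in }\mathcal D}\rho(b,b')\Big/\prod_{b\in\mathcal D}e(b)$$

cannot be increased by adding or deleting one element. A maximizer will do, and so will the result of a local search. Put

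$$B(z)=\prod_{b\in\mathcal D}\frac{z-\sigma_b}{z+\sigma_b},$$

and let $B_b$ be this product without its factor $b$. The weights are

$$\lambda_b=\Big(\frac{\log N}{\log b}\Big)^{\log L}\frac{4\sigma_b\sigma_N}{(\sigma_b+\sigma_N)^2}\,\frac{B_b(\sigma_N)}{B_b(\sigma_b)},\qquad b\in\mathcal D. \tag{5}$$

They depend neither on the data nor on the root.

**Proposition 2.** *Under A$(\omega,a)$, put $G=\sum_{b\in\mathcal D}\lambda_bK_b$. There is a $\delta_0>0$ such that, for large $n$,*

$$\sum_{b\in\mathcal D}|\lambda_b|(b/n)^{1/2}\le n^{-\delta_0},\qquad \sup_{x\in I}|G(x)-K_N(x)|\le n^{-\gamma}. \tag{6}$$

*Proof.* The choice of $\mathcal D$ gives

$$|B(\sigma_b)|\le e(b)\quad(b\in\mathcal B),\qquad |B_b(\sigma_b)|\ge e(b)\quad(b\in\mathcal D). \tag{7}$$

Since $e(b)\ge n^{-a}$, a subset of $\mathcal D$ whose pairwise distances $\rho$ are at most $1/2$ has at most $1+aL/\log2$ elements. The numbers $\log\sigma_b$ lie in an interval of length $O(\log L)$. Hence $|\mathcal D|=O(L\log L)$.

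Put $\Delta=|B(\sigma_N)|$. We have $\sigma_N/\sigma_b\ge(\log N/\log b)^{1/\nu}$, so $1/\rho(b,N)=O(\sqrt L)$. From (5) and (7),

$$\sum_b|\lambda_b|e(b)\le n^{o(1)}\Delta. \tag{8}$$

Next let $f$ be bounded and holomorphic in the right half-plane. Integrate $2\sigma_Nf(z)/\{B(z)(z^2-\sigma_N^2)\}$ along vertical lines approaching the imaginary axis, where $|B|=1$. The sum of its residues has modulus at most $\sup|f|$. After multiplication by $B(\sigma_N)$, this reads

$$\Big|f(\sigma_N)-\sum_b\frac{4\sigma_b\sigma_N}{(\sigma_b+\sigma_N)^2}\frac{B_b(\sigma_N)}{B_b(\sigma_b)}f(\sigma_b)\Big|\le\Delta\sup|f|.$$

Apply it to $f\{\sigma(t)\}=h(t)t^{-\log L}$, which is bounded by $C$ once $\log L\ge k$. Using (8) for the remainders in A$(\omega,a)$, we obtain

$$\sup_I|G-K_N|\le n^{o(1)}(\Delta+n^{-a}). \tag{9}$$

It remains to bound $\Delta$. Let $\delta$ be as in (2), and consider real $y\in[n^{\delta/2},n^{1-\delta/2}]$. The function $y'\mapsto B\{\sigma(\log y')\}$ is holomorphic and bounded by one on the disc $|y'-y|\le y/2$. Its derivative of order $j=\lceil a\rceil$ is therefore $O(y^{-j})$ near $y$. Lagrange interpolation at $j$ consecutive integers near $y$, together with (7), gives $|B\{\sigma(\log y)\}|=O\{e(y)\}$.

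Now $v_n(s)=-L^{-1}\log|B(\sigma_Ns^{1/\nu})|$ is nonnegative and superharmonic on $S_\omega$. The solution $t$ of $\sigma(t)=\sigma_Ns^{1/\nu}$ satisfies $t/L\to s$ uniformly on $[\delta,1-\delta]$. So $v_n\ge\psi_\gamma-o(1)$ on that interval. Applying (2) to $v_n+o(1)$ gives $\Delta\le n^{-\gamma-\delta+o(1)}$. Since $\gamma+\delta\le a$, the bounds (8) and (9) yield (6) with $\delta_0=\delta/2$. ∎

## 3. STRONG MIXING DATA

### 3.1. The confidence region.

Replacing each $K_b$ in $G$ by a subsampling estimate introduces a random error. Proposition 2 bounds it only by roughly $n^{-\delta_0}$, which may be far larger than $n^{-\gamma}$. The following construction removes the effect of this error on coverage.

Put $M=\lceil L^3\rceil$, $\ell=\lfloor n/L^4\rfloor$ and $\varepsilon_n=L^{-1/2}$. From the start of the series take $2M$ batches of $\ell$ consecutive observations, leaving a gap of length $\ell$ after each. This leaves a final stretch of length $N=n-4M\ell=n\{1-o(1)\}$. Use the weights (5) for this $N$. For each candidate value $\vartheta$ of the parameter, evaluate all roots at $\vartheta$ and proceed as follows.

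(i) Let $\tilde K$ be the empirical distribution function of the roots $R_\ell$ of the first $M$ batches. Let $c_-$ be the largest point of the grid $n^{-1}\mathbb Z$ at which $\tilde K\le p-\varepsilon_n$. Let $c_+$ be the smallest grid point at which $\tilde K\ge p+\varepsilon_n$.

(ii) For $j=1,\dots,M$, let $\hat K_{b,j}$ be the empirical distribution function of the roots of all blocks of length $b$ inside batch $M+j$. Form the extrapolation $\hat G_j=\sum_b\lambda_b\hat K_{b,j}$.

(iii) Starting from $q_0=1/2$, let $q_j$ be the point of $[0,1]$ nearest to

$$q_{j-1}+\tfrac12\big\{p-(1-q_{j-1})\hat G_j(c_-)-q_{j-1}\hat G_j(c_+)\big\}.$$

(iv) Let $U$ be uniform on $(0,1)$, independent of the data and common to all $\vartheta$. Put $\hat c(\vartheta)=c_+$ if $U\le q_M$, and $\hat c(\vartheta)=c_-$ otherwise.

With $R_N$ computed from the final stretch, the region is

$$\mathcal C_n=\{\vartheta:R_N(\vartheta)\le\hat c(\vartheta)\}.$$

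### 3.2. Robustness and coverage error.

**Proposition 3.** *Construct $\mathcal C_n$ with any $\omega,a>0$ and $\gamma\in(0,\beta(\omega,a))$.*

*(a) Assume only (1) and $\alpha(k)\to0$. Then $\hat c(\theta)\to c_p$ in probability and $P(\theta\in\mathcal C_n)\to p$. Also $\hat c(\theta_n)\to c_p$ in probability for every nonrandom sequence $\theta_n$ such that $R_\ell(\theta_n)-R_\ell(\theta)\to0$ in probability.*

*(b) Assume A$(\omega,a)$, and that $\alpha(k)=O(k^{-r})$ for every $r$. Then*

$$P(\theta\in\mathcal C_n)=p+O(n^{-\gamma}).$$

*This holds uniformly over all roots and processes that share the interval, points and constants of A$(\omega,a)$ and the bounds on $\alpha$.*

*Proof.* (a) Whether the roots are evaluated at $\theta$ or at $\theta_n$, the mean of $\tilde K(x)$ tends to $K(x)$ at continuity points of $K$. Its variance is at most $M^{-1}+\alpha(\ell)$. By (1), both $c_-$ and $c_+$ tend to $c_p$ in probability, and the claims follow.

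(b) All roots are now evaluated at $\theta$. Call a quantity *negligible* if it is $O(n^{-r})$ for every $r$. In particular, $\alpha(\ell)$ is negligible.

*Step 1: $K_\ell$ is close to $K_N$.* For some $c\in(0,1/2)$ depending on $\omega$, the disc $|t-L|\le cL$ lies in $\Omega_n$. A Taylor polynomial of degree $O(\log L)$ therefore approximates $h$ within $1/L$ on $[L-cL/2,L]$.

On this interval $|h|\le2$ for large $n$. Indeed, $h(\log m)$ is within $o(1)$ of a probability, the points $\log m$ are spaced by $O(n^{-1/2})$, and $h'=O(L^k)$. By Markov's inequality for polynomials, the Taylor polynomial has derivative $O\{(\log L)^2/L\}$ there. Since $\log(N/\ell)=O(\log L)$,

$$\sup_I|K_\ell-K_N|=O\{(\log L)^3/L\}=o(\varepsilon_n).$$

*Step 2: the pair $(c_-,c_+)$.* Fix $x$. The joint law of the $M$ indicators in $\tilde K(x)$ is within $2M\alpha(\ell)$ of the product law in total variation, as is seen by detaching one indicator at a time. Hoeffding's inequality gives

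$$P\{|\tilde K(x)-K_\ell(x)|>\varepsilon_n/4\}\le2e^{-L^2/8}+2M\alpha(\ell).$$

There are $O(n)$ grid points in $I$. By Step 1, (6) and part (i) of the assumption, the pair $(c_-,c_+)$ belongs, except with negligible probability, to the set $\mathcal G$ of pairs $(x,y)$ of grid points in $I$ such that

$$G(x)\le p-\varepsilon_n/2,\qquad G(y)\ge p+\varepsilon_n/2 .$$

*Step 3: the error of $\hat G_j$.* By stationarity, $E\hat G_j(x)=G(x)$. We use the following moment inequality (Yokoyama 1980; Rio 2017, ch. 2). If a stationary sequence $Y_i$ is centred, bounded by one, and has mixing coefficients at most $\alpha(i)$, then $\|Y_1+\dots+Y_m\|_r\le C_r\sqrt m$ for even $r$. The constant depends only on $r$ and on a bound for $\sum_i(i+1)^{r/2-1}\alpha(i)$.

Split the blocks in $\hat K_{b,j}$ according to their starting points modulo $2b$, and apply the inequality to each class. Minkowski's inequality gives $\|\hat K_{b,j}(x)-K_b(x)\|_r=O\{(b/\ell)^{1/2}\}$. Then (6) gives $\|\hat G_j(x)-G(x)\|_r=O(L^2n^{-\delta_0})$. Since $r$ is arbitrary, except with negligible probability,

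$$|\hat G_j(x)-G(x)|\le n^{-\delta_0/2}\quad\text{for all }j\le M\text{ and all grid points }x\in I. \tag{10}$$

We also have the deterministic bound $|\hat G_j|\le\sum_b|\lambda_b|\le\sqrt n$.

*Step 4: the recursion.* Fix $(x,y)\in\mathcal G$ and let $F$ be the event $\{(c_-,c_+)=(x,y)\}$. Put

$$w=G(y)-G(x),\qquad q^*=\{p-G(x)\}/w .$$

Then $\varepsilon_n\le w\le3/2$ and $\varepsilon_n/3\le q^*\le1-\varepsilon_n/3$. On $F$,

$$q_j-q^*=(1-w/2)(q_{j-1}-q^*)-\xi_j/2+r_j, \tag{11}$$

where $r_j$ is the effect of truncation to $[0,1]$ and

$$\xi_j=(1-q_{j-1})(\hat G_j-G)(x)+q_{j-1}(\hat G_j-G)(y).$$

Without the last two terms of (11), the iterates stay between $1/2$ and $q^*$. Under (10), the $\xi_j$ move them by at most $Mn^{-\delta_0/2}=o(\varepsilon_n)$, so no truncation occurs. As $|r_j|\le n$ always, $E(|r_j|1_F)$ is negligible.

The variables $1_F$ and $q_{j-1}$ depend only on batches preceding batch $M+j$. The inequality $|\operatorname{cov}(V,W)|\le4\alpha(\ell)\|V\|_\infty\|W\|_\infty$, valid for variables separated by a gap $\ell$, shows that $E(\xi_j1_F)$ is negligible. Finally, $(1-w/2)^M\le\exp(-L^{5/2}/2)$. Multiplying (11) by $1_F$, taking expectations and iterating, we conclude that $E\{(q_M-q^*)1_F\}$ is negligible.

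*Step 5: coverage.* Integrate out $U$ and apply the covariance inequality to the final stretch. Up to a negligible term,

$$P(\theta\in\mathcal C_n,\ F)=E\big[1_F\{(1-q_M)K_N(x)+q_MK_N(y)\}\big].$$

By (6), replacing $K_N$ by $G$ changes the right side by at most $n^{-\gamma}P(F)$. After this replacement it equals $pP(F)+wE\{(q_M-q^*)1_F\}$. All the negligible terms are uniform in $(x,y)$. Summing over the $O(n^2)$ pairs in $\mathcal G$ proves the bound. Every estimate used depends on the problem only through the quantities listed in the statement. ∎

**Remark 2.** The randomization only chooses between two critical values that both tend to $c_p$. Suppose that $R_m(\vartheta)=\tau_m(T_m-\vartheta)$ with $\tau_\ell/\tau_N\to0$. Then $c_\pm(\vartheta)=c_\pm(\theta)-\tau_\ell(\vartheta-\theta)+O(1/n)$, uniformly in $\vartheta$. Under (1), $\mathcal C_n$ is therefore enclosed between two half-lines whose endpoints both have the ideal form $T_N-\{c_p+o_P(1)\}/\tau_N$.

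**Remark 3.** The powers of $L$ in the construction were chosen to keep the proof short. The result concerns exponents, and we make no claim about performance in moderate samples.

## 4. I.I.D. DATA: A MATCHING LOWER BOUND

The exponent cannot be improved, even for the sample minimum of i.i.d. data with a known limit law. Let $\theta$ be the lower endpoint of the distribution, and let $R_m(\theta)=m(\min_{i\le m}X_i-\theta)$. Under the standard exponential law $P_0$ we have $\theta=0$, $K_m(x)=K(x)=1-e^{-x}$ and $c_p=-\log(1-p)$.

We consider arbitrary regions $\mathcal C_n$, possibly randomized, that agree to first order with the ideal region under this one law:

$$P_0\big(\{0\in\mathcal C_n\}\ \triangle\ \{R_n(0)\le c_p\}\big)\to0 . \tag{12}$$

Every method that compares the root with a consistent estimate of $c_p$ satisfies (12). So does the region of Section 3, because the overall minimum falls in the final stretch with probability $N/n\to1$.

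**Proposition 4.** *Let $\gamma_1>\beta(\omega,a)$. For large $n$ there are i.i.d. laws $P_n$, with endpoint $0$ and limit law $K$, that satisfy A$(\omega,a)$ with constants independent of $n$ and have the following property. For every sequence of regions satisfying (12), and all large $n$,*

$$\max_{P\in\{P_0,P_n\}}|P(0\in\mathcal C_n)-p|\ge n^{-\gamma_1}.$$

*Proof.* Put $L'=L-\log c_p$. We shall construct a smooth real function $g=g_n$ that vanishes on $(-\infty,0]$, tends to zero at infinity, and satisfies $\sup(|g|+|g'|)\to0$. With $D_n=g(L')$, it will also satisfy

$$n^{\gamma_1}D_n\to\infty,\qquad\int(|g|+|g'|)^2e^{L-t}dt=O(D_n^2). \tag{13}$$

Finally, there will be an $\omega'>\omega$ and a holomorphic $\tilde g$ on $S_{\omega'}$ such that, uniformly in $n$,

$$|\tilde g|\le2\ \text{ on }S_{\omega'},\qquad g(t)-\tilde g(t)=O(e^{-at})\ \text{ for }t>0. \tag{14}$$

*The alternative law.* Given $g$, define $P_n$ by

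$$P_n(X_1>y)=\exp[-y\{1+g(-\log y)\}],\qquad y>0.$$

Its hazard rate is $1+(g-g')(-\log y)$, which is at least $1/2$ for large $n$. Under $P_n$,

$$K_m(x)=1-\exp[-x\{1+g(\log m-\log x)\}],\qquad x>0,$$

so the limit law is $K$. Take $I$ containing $c_p$, with compact closure in $(0,\infty)$. Part (i) of A$(\omega,a)$ holds because $\sup|g|\to0$. For part (ii), take $h(t)=1-\exp[-x\{1+\tilde g(t-\log x)\}]$. This is well defined because $t-\log x\in S_{\omega'}$ when $t\in S_\omega$ and $|t|$ is large, and (14) gives the required bounds.

*Comparison of coverages.* The density ratio of one observation is $(1+g-g')e^{-yg}$, with $g$ and $g'$ evaluated at $-\log y$. It equals one for $y\ge1$. By (13), its chi-square divergence from $P_0$ is $O(D_n^2/n)$. The likelihood ratio $\Lambda_n$ of the whole sample therefore satisfies $E_0(\Lambda_n-1)^2=O(D_n^2)$.

Write $A_n=\{0\in\mathcal C_n\}$ and $A_n'=\{R_n(0)\le c_p\}$. The Cauchy–Schwarz inequality and (12) give

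$$\big|E_0\{(\Lambda_n-1)(1_{A_n}-1_{A_n'})\}\big|=o(D_n).$$

On the other hand, $P_n(A_n')-P_0(A_n')=e^{-c_p}(1-e^{-c_pD_n})$. Hence

$$P_n(A_n)-P_0(A_n)=\{c_pe^{-c_p}+o(1)\}D_n, \tag{15}$$

and the conclusion follows from (13).

*Construction of $g$.* If $\beta=a$, take $\tilde g=0$ and let $g$ be $n^{-a}$ times a fixed smooth bump centred at $L'$.

Otherwise choose $\gamma\in(\beta,a)$ and $\eta>0$ with $\gamma+\eta<\gamma_1$. Take $\omega'$, $c$ and $f$ from the Lemma in the Appendix. Put $r=\lceil cL'\rceil+1$ and

$$\zeta(t)=\frac{(t/L')^{\pi/(2\omega')}-1}{(t/L')^{\pi/(2\omega')}+1},\qquad \tilde g(t)=n^{-\eta}f(t/L')^r\,\{1-\zeta(t)\}\,\frac{\sin\{\eta L\zeta(t)\}}{\eta L\zeta(t)} .$$

On $S_{\omega'}$ we have $|\zeta|<1$, and $|z^{-1}\sin z|\le e^{|z|}$ for all $z$. So $|\tilde g|\le2$. Also $\tilde g(t)\to0$ as $t\to+\infty$, and $\tilde g(L')$ is of exact order $n^{-\gamma-\eta}$. The Lemma gives

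$$f(t/L')^{r-1}\le\exp\{-L'\psi_\gamma(t/L')\},\qquad t>0. \tag{16}$$

Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $g(t)=\chi(t-s_*L')\tilde g(t)$, with $g=0$ for $t\le0$. Since $s_*<1$, we have $D_n=\tilde g(L')$, which gives the first part of (13). For $t\le s_*L'+1$ the right side of (16) is $O(e^{-at})$, which gives (14).

For $t\ge s_*L'$, Cauchy's estimates show that $f'(t/L')$ and $L\zeta'(t)$ are bounded. On the real line, $z^{-1}\sin z$ and its derivative are $O\{1/(1+|z|)\}$. Thus, for a constant $C'$,

$$|g(t)|+|g'(t)|\le C'\min\Big\{n^{-\eta},\ \frac{D_ne^{(t-L)/2}}{1+L|\zeta(t)|}\Big\}.$$

For $s_*L'\le t\le(2+2\gamma)L$, the quantity $L|\zeta(t)|$ is at least a constant multiple of $|t-L'|$. This range therefore contributes $O(D_n^2)$ to the integral in (13). Larger $t$ contribute $O(n^{-1-2\gamma-2\eta})=o(D_n^2)$. ∎

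**Remark 4.** Finitely many derivatives cannot replace analyticity. Let $g$ be $L^{-k}$ times a fixed bump centred at $L'$, with $k\ge1$. As a function of $t=\log m$, $K_m(x)$ then has $j$th derivative $O(t^{-j})$ for $j\le k$, with no remainder. Yet (15) forces a coverage error of order at least $(\log n)^{-k}$.

**Remark 5.** Proposition 4 is a worst-case statement about regions satisfying (12). It does not exclude better accuracy for a particular statistic, or for a region built on an essentially different root.

## 5. TWO EXAMPLES

### 5.1. The mean of a linear process with infinite variance.

Let $X_i=\theta+\sum_{j\ge0}c_j\epsilon_{i-j}$, with $\sum j|c_j|<\infty$ and $\bar c=\sum c_j\ne0$. Assume that the innovations are i.i.d. and symmetric, with an integrable characteristic function $\phi$ satisfying

$$-\log\phi(v)=|v|^\kappa\Pi\{\log(1/|v|)\}+O(|v|^{\kappa(1+a)})\qquad(v\to0).$$

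Here $1<\kappa\le2$, $0<a\le1$, and $\Pi$ is a polynomial of degree $d$ with positive leading coefficient. Take $R_m(\theta)=\tau_m(\bar X_m-\theta)$, with the norming $\tau_m=m^{1-1/\kappa}(\log m)^{-d/\kappa}$ assumed known. Then A$(\omega,a)$ holds for every $\omega$.

To see this, write $\sum_{i\le m}(X_i-\theta)=\sum_jw_j\epsilon_j$, where $\sum_j|w_j-\bar c\,1_{\{1\le j\le m\}}|=O(1)$. Put $V=L^{d+2}$ and

$$E(u,t)=|\bar cu|^\kappa t^{-d}\,\Pi\{(t+d\log t)/\kappa-\log|\bar cu|\}.$$

Let $\sqrt L<\log m\le L$, and let $\phi_m$ be the characteristic function of the root. Apply the expansion to each factor $\phi(vw_j)$, with $v=u\tau_m/m$, and use the mean value theorem on the main term. For $0<u\le V$ this gives

$$-\log\phi_m(u)-E(u,\log m)=O\{v^\kappa\log^d(1/v)+mv^{\kappa(1+a)}\}=L^{O(1)}m^{-a}.$$

In particular, the limit law is symmetric stable or normal, and part (i) holds.

At least $m/2$ of the $|w_j|$ lie between $|\bar c|/2$ and $2|\bar c|$. While $v$ is below a small constant, these factors give $|\phi_m(u)|\le\exp(-c'u^\kappa/L^d)$ for some $c'>0$. For larger $v$ their moduli are bounded away from one, and each is integrable. Hence $\int_V^\infty|\phi_m|=O(m^{-a})$. By Fourier inversion, $K_m(x)$ is within $L^{O(1)}m^{-a}$ of $h(\log m)$, where

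$$h(t)=\frac12+\frac1\pi\int_0^Ve^{-E(u,t)}\,\frac{\sin ux}{u}\,du .$$

For $t\in\Omega_n$ and $1/L\le u\le V$, the ratio $E(u,t)/u^\kappa$ tends uniformly to a positive constant. For $u<1/L$, $E$ is bounded. So $h$ is holomorphic and $O(V)$ on $\Omega_n$, which proves part (ii).

Student $t_2$ innovations satisfy these conditions with $\kappa=2$, $d=1$ and any $a<1$. The limit is normal and is approached at rate $\log\log m/\log m$. Suppose the mixing condition of Proposition 3(b) holds, as it does for finite moving averages; see Pham & Tran (1985) for ARMA models. Since $\beta(\omega,a)\to a$ as $\omega\to\infty$, any coverage exponent below $1$ is attainable.

### 5.2. An endpoint with unknown index and slowly varying factor.

Let the data be i.i.d., with a continuous distribution function $F$ such that

$$F(\theta+e^{-u})=\exp\{-\kappa u+\Theta(u)\}\qquad\text{for large }u .$$

Both $\kappa>0$ and $\Theta$ are unknown. We assume that $\Theta$ is holomorphic for large $|u|$ with $|\arg u|<\pi$, and that $\Theta'(u)\to0$ there as $|u|\to\infty$. This allows $e^{\Theta(u)}$ to be $u^d(\log u)^{d'}$, $e^{\sqrt u}$, or a polynomial with positive leading coefficient. Take the root of Robson & Whitlock (1964),

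$$R_m(\theta)=\frac{X_{(1)}-\theta}{X_{(2)}-X_{(1)}},$$

which needs no norming. Then A$(\omega,1)$ holds for every $\omega<\pi$.

Indeed, fix $\omega'\in(\omega,\pi)$. For large $|t|$ in $S_{\omega'}$, the contraction principle gives a holomorphic solution $u(t)\sim t/\kappa$ of $\kappa u-\Theta(u)=t$. For $x>0$ put $y=x/(1+x)$. Conditionally on $F(X_{(2)})=e^{-t}$, with $t$ large, the event $R_m(\theta)\le x$ has probability

$$k_x(t)=y^\kappa\exp[\Theta\{u(t)-\log y\}-\Theta\{u(t)\}].$$

This function is bounded and holomorphic for large $|t|$ in $S_{\omega'}$, uniformly for $x$ in compact subsets of $(0,\infty)$. It tends to $y^\kappa$, which gives part (i).

The law of $mF(X_{(2)})$ is within $O(1/m)$ in total variation of the law with density $ze^{-z}$. So part (ii) holds with

$$h(t)=\int_0^{L^2}k_x(t-\log z)\,ze^{-z}dz .$$

This is well defined because, for $t\in\Omega_n$ and $z\le L^2$, the point $t-\log z$ lies in $S_{\omega'}$ at distance of order at least $\sqrt L$ from the origin.

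The lower bound in (3) is continuous in $\omega$. At $\omega=\pi$ and $a=1$ we have $Q=5/9$, and the bound equals $1/3$. Any coverage exponent below $1/3$ is thus attainable, with a procedure that uses neither $\kappa$ nor the form of $\Theta$.

## APPENDIX: AN ANALYTIC EXTREMAL FUNCTION

**Lemma.** *Let $\beta(\omega,a)<\gamma<a$. There exist $\omega'>\omega$, $c>0$ and a holomorphic $f$ on $S_{\omega'}$, with $|f|\le1$ and $f\ge0$ on $(0,\infty)$, such that $v=-c\log f$ satisfies $v(1)=\gamma$ and $v\ge\psi_\gamma$ on $(0,\infty)$.*

*Proof.* Let $\mathcal V$ be the class of all functions $-c\log f$ on $(0,\infty)$, where $c>0$ and $f$ is holomorphic on some sector wider than $S_\omega$, bounded by one, and nonnegative on $(0,\infty)$. This class is closed under positive multiples, addition of positive constants, and dilation of the argument.

Fix $\gamma_0\in(\beta,\gamma)$ and a small $\eta>0$, and put $J=[\eta^2,1-\eta^2]$. Since $\gamma_0$ is not subcritical, some nonnegative superharmonic $v_0$ satisfies $v_0\ge\psi_{\gamma_0}$ on $J$ and $v_0(1)<\gamma_0+\eta^2$. We first find $w_0\in\mathcal V$ with

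$$w_0>\psi_{\gamma_0}-\eta^2\ \text{ on }J,\qquad w_0(1)<\gamma_0+2\eta^2. \tag{17}$$

In the half-plane coordinate, the Riesz decomposition (Ransford 1995, ch. 4) reads

$$v_0(z)=u(z)+\int\log\Big|\frac{z+\bar\xi}{z-\xi}\Big|\,d\mu(\xi),$$

where $u\ge0$ is harmonic and $\mu$ is a positive Radon measure. We have $\mu\{1\}=0$ because $v_0(1)<\infty$.

Restrict $\mu$ to compact sets that increase to the half-plane minus $\{1\}$, and truncate the kernel at increasing levels. This gives continuous functions increasing to $v_0$. By compactness, one of them exceeds $\psi_{\gamma_0}-\eta^2$ on $J$.

Now approximate the restricted measure weakly by a finitely supported measure on the same compact set, with masses that are integer multiples of some $c>0$. The truncated kernel is jointly continuous, and the untruncated kernel at $z=1$ is continuous on that compact set. So (17) holds for a close enough approximation, also after the truncation is removed.

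The resulting function is $-c\log|f|$, where $f$ is a finite Blaschke product multiplied by $\exp\{-(u+iu^*)/c\}$, and $u^*$ is a harmonic conjugate of $u$. Replacing $f(s)$ by $f(s)\overline{f(\bar s)}$ and $c$ by $c/2$ makes $f$ nonnegative on $(0,\infty)$. Replacing $f(s)$ by $f(s^{1-\eta'})$ widens the sector, and preserves the strict inequalities (17) if $\eta'>0$ is small. This proves (17).

Put $w=(1+\eta)\{w_0+(1+a)\eta^2\}$. Then

$$w\ge(1+\eta)\psi_{\gamma_0}\ \text{ on }(0,1-\eta^2],\qquad w(1)\le(1+\eta)\gamma_0+O(\eta^2).$$

Let $s_1$ minimize $w(s)+s/2$ over $s\ge1-\sqrt\eta$. For $s\le1-\sqrt\eta$ and small $\eta$,

$$(1+\eta)\{\gamma_0+(1-s)/2\}\ \ge\ w(1)+(1-s)/2\ \ge\ w(s_1)+(s_1-s)/2 .$$

Together with the definition of $s_1$, this shows that $w(s)\ge\min\{as,\ w(s_1)+(s_1-s)/2\}$ for all $s>0$.

The function $v_1(s)=w(s_1s)/s_1$ therefore belongs to $\mathcal V$ and satisfies $v_1(s)\ge\min\{as,\ v_1(1)+(1-s)/2\}$. For small $\eta$,

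$$v_1(1)\le\frac{w(1)+\sqrt\eta/2}{1-\sqrt\eta}<\gamma .$$

Then $v=v_1+\gamma-v_1(1)$ has the required properties. ∎
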